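\documentclass[pre,twocolumn,floatfix,amsmath,amssymb,longbibliography]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{dsfont}
\usepackage{bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\et}{\epsilon_{\mathrm t}}

\begin{document}

\title{Extensive class separation and its thermal inversion\\ in shallow Bayesian networks trained on clustered data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The squared distance between class centroids in a hidden layer has been proposed as a signature of feature learning. At proportional width, kernel renormalization predicts that training shifts it by a bounded amount, which peaks at a positive temperature. We ask what becomes of this signature when the classes are well separated from the start, so that the prior value grows with the width and a bounded shift is invisible. We answer rigorously for one-hidden-layer Bayesian networks in standard parameterization, trained on finitely many clusters with nearly orthogonal noise. For any Lipschitz activation, load and positive temperature, with square or logistic loss, the hidden weights along the cluster centers follow an explicit deformation of the prior, fixed by the training residuals. For two opposite clusters and sigmoidal units, the shift of the squared distance is then proportional to the width. With the square loss, (i) it is an explicit function of the temperature and the training error; (ii) it is monotonic in the temperature for clean labels, whereas for noisy labels, in an explicit range of parameters, it has one peak, which we locate exactly; (iii) a second inversion occurs when load, input noise and label noise are large. With the logistic loss, any fraction of flipped labels strictly between zero and one half produces an inversion, at every load.
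\end{abstract}

\maketitle

\emph{Introduction---}A trained classifier represents its classes as clouds of points in feature space, and the motion of these class manifolds is a direct record of feature learning. Under gradient descent the manifolds first move apart and then partly return \cite{Ciceri}. The inversion occurs at a training error that depends little on the architecture, and it disappears when a set of hard examples, the stragglers, is removed.

Corti, Pacelli, Rotondo and Gherardi \cite{Corti} found an equilibrium version of this effect. They considered Bayesian one-hidden-layer (1HL) networks whose width $N$ and number of examples $P$ diverge at fixed load $\alpha=P/N$. In their theory, the squared distance $D^2$ between the class centroids differs from its prior value by a term of order one, which is nonmonotonic in the temperature $T$. They also noted that the prior value itself is of order $N$ when the kernel is correlated with the labels, and can then dominate. Does the signature fade precisely when the data have a clear class structure?

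The calculation of Ref.~\cite{Corti} rests on kernel renormalization, which is exact for linear networks \cite{Li,Hanin,Bassetti} and relies on a Gaussian equivalence otherwise \cite{Pacelli,Aiudi}. Two refinements are relevant here. Reference~\cite{EWA} observes that the underlying ansatz fails along an extensive eigenvector of the data, and argues that this one direction is negligible in the free energy. Reference~\cite{TwoFluid} shows, by sampling and by approximate and replica calculations, that a few units acquire readouts of order $\sqrt N$ at high load; the other units keep prior-like hidden weights in that theory. Changes of a whole layer have been studied perturbatively \cite{ZV}, through self-consistent equations for $P\times P$ kernels \cite{Seroussi,Fischer}, in mean-field scaling \cite{vanMeegen}, and by large deviations at a fixed training set \cite{Andreis,Papagiannouli}. The rigorous reduction of Ref.~\cite{Camilli} concerns a matched teacher on Gaussian inputs. We know of no previous proof of the thermal inversion in a nonlinear network.

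In this manuscript we treat the problem without any equivalence hypothesis, for data made of finitely many clusters with nearly orthogonal noise. There are three main findings. (i) At every load and temperature, the law of the hidden weights along the cluster centers is an explicit function of the training residuals. (ii) For the square loss, above an explicit temperature and when the mean labels of the clusters can be fitted, the equations for this law contain the labels only through their \emph{variance} in each cluster. (iii) For two opposite clusters and sigmoidal units, training shifts $D^2$ by a term of order $N$, absent from kernel renormalization. This leading term has an inversion of its own, which requires mislabeled examples and which we locate exactly in an explicit range of parameters. All proofs are in the Supplemental Material (SM).

\emph{Setting of the problem---}The network output on input $x^\mu\in\R^{N_0}$ is $f^\mu=N^{-1/2}\sum_{i=1}^N v_i\sigma(h_i^\mu)$, with $h_i^\mu=W_i\cdot x^\mu/\sqrt{N_0}$ and $\sigma$ Lipschitz. All weights have independent standard normal priors; other variances can be absorbed in $\sigma$ and in the inputs. The labels are $y^\mu=\pm1$. The posterior, whose average we write $\langle\cdot\rangle$, has density
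\begin{equation}
\mathcal Z^{-1}\exp\Big[-\beta\sum_{\mu=1}^P\ell(f^\mu,y^\mu)\Big],\qquad \beta=1/T,
\end{equation}
with respect to the prior. The loss is either square, $\ell=(f-y)^2/2$, or logistic, $\ell=\ln(1+e^{-yf})$. We let $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$ and $T>0$ fixed.

Each input belongs to one of $n$ clusters, with arbitrary fixed centers $\xi_1,\dots,\xi_n\in\R^d$:
\begin{equation}\label{eq:data}
x^\mu/\sqrt{N_0}=(\xi_{c(\mu)},\gamma\zeta^\mu)\in\R^d\times\R^{N_0-d}.
\end{equation}
Here $\gamma>0$ is fixed, and the $\zeta^\mu$ are unit vectors whose Gram matrix $\Sigma$ satisfies $\|\Sigma-\mathds 1\|_{\rm op}\to0$. Independent uniform directions qualify when $N_0/P\to\infty$. The fraction of examples in cluster $c$ with label $y$ tends to $\pi_{cy}$, and pairs with $\pi_{cy}=0$ do not occur. Each label has positive total weight, and so does each cluster, $\pi_c=\pi_{c+}+\pi_{c-}$. As in Ref.~\cite{Corti},
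\begin{equation}
D^2=\Big\|\frac1{P_+}\sum_{y^\mu=1}\sigma(\bm h^\mu)-\frac1{P_-}\sum_{y^\mu=-1}\sigma(\bm h^\mu)\Big\|^2,
\end{equation}
where $P_\pm$ are the sizes of the two classes.

Let $w_i\in\R^d$ collect the first $d$ entries of $W_i$, and let $\nu_0$ be its prior. The response of a unit to cluster $c$ has mean and variance
\begin{align}
m_c(w)&=\E_z\,\sigma(w\cdot\xi_c+\gamma z),\nonumber\\
s_c(w)&=\mathrm{Var}_z\,\sigma(w\cdot\xi_c+\gamma z),
\end{align}
with $z$ standard normal. One has $s_c\le S:=\gamma^2\mathrm{Lip}(\sigma)^2$. The mean response to class $y$ is $\bar m_y=\sum_c\pi_{cy}m_c/\sum_c\pi_{cy}$.

\emph{Microscopic law of the hidden units---}Unit $i$ passes input noise of variance $v_i^2s_c(w_i)/N$ to the output. This matters little for one example, but it affects all $P$ of them, so the unit feels a potential of order one. If the potential is $v^2\kappa\cdot s(w)/2$ for some $\kappa\in\R^n$, integrating out $v$ leaves
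\begin{equation}\label{eq:nu}
\nu_\kappa(dw)\propto\frac{\nu_0(dw)}{\sqrt{1+\sum_c\kappa_cs_c(w)}} .
\end{equation}
We call $\kappa$ admissible if the radicand is positive almost everywhere and the measure is normalizable. Our first result makes this picture exact, and shows that $\kappa$ can be read from the outputs of a single posterior sample:
\begin{equation}\label{eq:kappahat}
\hat\kappa_c=\frac1N\sum_{\mu:\,c(\mu)=c}\big[\beta\ell''-\beta^2\ell'^{\,2}\big](f^\mu,y^\mu),
\end{equation}
where primes denote derivatives in $f$.

\begin{theorem}\label{th:law}
In the setting above, let $\varphi$ be continuous with $|\varphi(w)|\le C(1+|w|^2)$. Under the posterior, the pair $\big(\hat\kappa,\,N^{-1}\sum_i\varphi(w_i)\big)$ is tight. For each of its subsequential limits in distribution $(\kappa,a)$, almost surely $\kappa$ is admissible and
\begin{equation}
a=\int\varphi\,d\nu_\kappa .
\end{equation}
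The same holds for the pair $(\hat\kappa,D^2/N)$ with $\varphi=(\bar m_+-\bar m_-)^2$, and $D^2/N$ is uniformly integrable.
\end{theorem}

The theorem holds whether or not units condense, and also where several phases coexist. Quadratic $\varphi$ gives the weight correlations along the cluster centers. The microscopic and the collective signatures of Ref.~\cite{Corti} are therefore two moments of one measure. For the square loss, example $\mu$ contributes $[T-(f^\mu-y^\mu)^2]/(NT^2)$ to $\hat\kappa$. Well-fitted examples push the units to where they transmit little noise, much as a contractive penalty does \cite{Rifai}. Examples with squared residual above $T$ push the other way.

To compute $\kappa$, let $b_c$ be the mean label in cluster $c$ and $V_c=1-b_c^2$ the label variance. Put $\vartheta(b)=b/\mathrm{artanh}\,b$, with $\vartheta(0)=1$ and $\vartheta(\pm1)=0$. With averages over the prior of one unit, define
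\begin{align}
\Lambda(k)&=\ln\E\,e^{-v^2k\cdot s(w)/2},\nonumber\\
I(q)&=\sup_{k\in\R^n}\,[-k\cdot q/2-\Lambda(k)].\label{eq:I}
\end{align}

\begin{theorem}\label{th:variance}
Take the square loss. Assume that $(b_c)_c$ lies in the span of the vectors $(m_c(w))_c$, $w\in\R^d$, and that $T>T_0$, where
\begin{equation}\label{eq:T0}
T_0=\min\Big\{\max_c\vartheta(b_c),\ \Big(\alpha S\sum_c\pi_cV_c\Big)^{1/2}\Big\}.
\end{equation}
Then every limit of $\hat\kappa$ is almost surely of the form $\kappa_c=\alpha\pi_c(\tau_c-V_c)/\tau_c^2$, where $\tau_c=T+q_c$ and $q$ minimizes
\begin{equation}\label{eq:J}
J(q)=I(q)+\frac\alpha2\sum_c\pi_c\Big[\ln\frac{\tau_c}{T}+\frac{V_c}{\tau_c}\Big].
\end{equation}
\end{theorem}

The span condition always holds if the functions $m_c$ are linearly independent. If in addition every cluster carries a single label, then $T_0=0$, and Eq.~\eqref{eq:J} is the same for all ways of labeling the clusters. Fitting the mean labels costs a subextensive free energy, so it leaves no trace in the law of the units.

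\emph{Collective displacement and its inversion---}We now turn to the \emph{two-cluster model}. It has $d=1$ and two equally large clusters at $\pm\xi\neq0$. They are labeled $\pm1$, except for a fraction $p\in[0,1/2)$ of flipped labels in each. The activation is a sigmoid: odd, bounded, Lipschitz, nonconstant, and concave on $[0,\infty)$, like $\tanh$ or $\mathrm{erf}$. Write $b=1-2p$ and $V=4p(1-p)$. By symmetry $m_\pm=\pm m$ and $s_\pm=s$, and only the sum $\kappa=\kappa_++\kappa_-$ matters. Define
\begin{equation}
\mathcal D(\kappa)=4b^2\!\int m^2\,d\nu_\kappa,\quad
\mathcal Q(\kappa)=\int\!\frac{s\,d\nu_\kappa}{1+\kappa s}.
\end{equation}
The function $\mathcal D$ is strictly increasing, and $\mathcal D(0)$ is the prior value of $D^2/N$. For the square loss, Theorem~\ref{th:law} becomes an equation of state. At every load and temperature, in probability,
\begin{equation}\label{eq:state}
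\frac{D^2}{N}=\mathcal D\Big(\alpha\,\frac{T-\et}{T^2}\Big)+o(1),
\end{equation}
where $\et=P^{-1}\sum_\mu(f^\mu-y^\mu)^2$ is the training error. To leading order, the classes are farther apart than under the prior exactly when $\et<T$. The next result determines the dependence on $T$.

\begin{theorem}\label{th:inversion}
Take the two-cluster model with square loss, and let $T_0=\min\{\vartheta(b),\sqrt{\alpha SV}\}$. For $\alpha$ below a positive constant $\alpha_0(\sigma,\xi,\gamma)$, one may set $T_0=0$ instead. For all $T>T_0$ outside a countable set, $\langle D^2\rangle/N\to\mathcal D(\kappa)$, where
\begin{equation}\label{eq:param}
\kappa=\alpha\,\frac{\tau-V}{\tau^2},\qquad T=\tau-\mathcal Q(\kappa),
\end{equation}
and $\tau$ is a strictly increasing function of $T$.

(a) If $p=0$, then $T_0=0$ and the limit is strictly decreasing in $T$, at every load.

(b) Let $p>0$, and let $\alpha\ge1$ or $\alpha S^2\le27V^2$. Then the exceptional set is empty. On $T>T_0$, the limit increases strictly below, and decreases strictly above,
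\begin{equation}\label{eq:Tstar}
T_*=2V-\mathcal Q\big(\alpha/4V\big).
\end{equation}
If $T_*>T_0$, the peak has height $\mathcal D(\alpha/4V)$, and the training error at the peak tends in probability to
\begin{equation}\label{eq:estar}
V-\frac{\mathcal Q(\alpha/4V)^2}{4V}\in\Big(V-\frac{4V}{\alpha^2},\,V\Big).
\end{equation}
\end{theorem}

For example, take $\sigma=\tanh$, $\gamma^2\le0.4$ and $p=1/5$. Then $T_0<0.87$ and $T_*\ge2V-S\ge0.88$, so the peak is present at every load. At small load, part (b) covers all positive temperatures, and there is an inversion if and only if $\mathcal Q(\alpha/4V)<2V$.

The variable $\tau$ adds the temperature to the variance of the noise transmitted by the hidden layer. The peak sits where this total is twice the label variance, whatever the sigmoid. Its height grows with the load. The weight variance $\int w^2d\nu_\kappa$ is largest, and the within-cluster variance $\int s\,d\nu_\kappa$ smallest, at the same temperature. Equation~\eqref{eq:estar} shows that at large load the training error at the peak is nearly a property of the data alone: $V$ is the error of the best predictor that knows only the cluster of each example.

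\emph{Second inversion and logistic loss---}A restriction to $T>T_0$ cannot be avoided in general. At low temperature, a condensed unit can fit the flipped labels through the input noise. This lowers the residuals, and by Eq.~\eqref{eq:state} the whole layer separates the classes again.

\begin{theorem}\label{th:second}
Take the two-cluster model with square loss and $1/5\le p<1/2$. If $\gamma$ is large enough, and then $\alpha$ is large enough, one has $T_0<1<T_*$, and at $T=1/20$
\begin{equation}
\liminf\,\langle D^2\rangle/N\ge\mathcal D(10\alpha)>\mathcal D(\alpha/4V).
\end{equation}
\end{theorem}

On cooling, the distance therefore rises, falls, and then rises above its first peak. For the logistic loss, the binary form of the cross-entropy used in Ref.~\cite{Ciceri}, the existence of an inversion needs no condition on the load or on $\gamma$.

\begin{theorem}\label{th:logistic}
Take the two-cluster model with logistic loss, $0<p<1/2$ and any $\alpha>0$. At $T=1$, $\langle D^2\rangle/N\to\mathcal D(0)$. For $T>1$, every limit point of $\langle D^2\rangle/N$ lies in the interval $\big(\mathcal D(0),\mathcal D(\alpha/4T)\big]$.
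\end{theorem}

The extensive shift thus vanishes both for the untempered posterior and as $T\to\infty$, and is strictly positive in between.

\emph{Discussion and conclusions---}On clustered data, the distance between classes remains a signature of feature learning even when its prior value is extensive. In the two-cluster model the posterior shift is extensive as well, whereas the formula of Ref.~\cite{Corti} keeps it bounded (Sec.~S4 of the SM). The effect does not come from the few large eigenvalues of the kernel themselves. It arises because $w$ controls how much noise a unit transmits in all the other directions. A Gaussian equivalence replaces $s_c(w)$ by its prior mean and loses this dependence. For a linear activation $s_c$ is constant, and nothing is lost.

Three observations on gradient descent \cite{Ciceri} have counterparts in Theorem~\ref{th:inversion}. Removing the hard examples removes the inversion, different geometric observables turn at the same point, and the training error at that point is almost independent of the network. Randomizing the labels, however, is a delicate control. At $p=1/2$ the extensive distance vanishes through the factor $b^2$ in $\mathcal D$, but for $S<1$ the weight variance still peaks at $T_*$ (Sec.~S3).

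Our results concern equilibrium, one hidden layer, and the data of Eq.~\eqref{eq:data}. They hold for every sequence with $\|\Sigma-\mathds 1\|_{\rm op}\to0$. By a diagonal argument, strict inequalities between the limits at finitely many temperatures therefore persist when this norm is a small constant, as for random noise with $N_0$ a large multiple of $P$. We have not computed the correction of order one, or the full curve below $T_0$, and we make no claim about image datasets. Equation~\eqref{eq:state} relates two quantities that are easy to sample, and it would be a natural first test there.

\begin{thebibliography}{99}
\bibitem{Ciceri} S. Ciceri, L. Cassani, M. Osella, P. Rotondo, F. Valle, and M. Gherardi, Nat. Mach. Intell. \textbf{6}, 40 (2024), arXiv:2303.05161.
\bibitem{Corti} A. Corti, R. Pacelli, P. Rotondo, and M. Gherardi, Phys. Rev. E \textbf{114}, L063301 (2026), arXiv:2508.20989.
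\bibitem{Li} Q. Li and H. Sompolinsky, Phys. Rev. X \textbf{11}, 031059 (2021).
\bibitem{Hanin} B. Hanin and A. Zlokapa, Proc. Natl. Acad. Sci. U.S.A. \textbf{120}, e2301345120 (2023).
\bibitem{Bassetti} F. Bassetti, M. Gherardi, A. Ingrosso, M. Pastore, and P. Rotondo, J. Mach. Learn. Res. \textbf{26} (2025), arXiv:2406.03260.
\bibitem{Pacelli} R. Pacelli, S. Ariosto, M. Pastore, F. Ginelli, M. Gherardi, and P. Rotondo, Nat. Mach. Intell. \textbf{5}, 1497 (2023).
\bibitem{Aiudi} R. Aiudi, R. Pacelli, P. Baglioni, A. Vezzani, R. Burioni, and P. Rotondo, Nat. Commun. \textbf{16}, 568 (2025).
\bibitem{EWA} P. Baglioni, C. Keup, V. Zimbardo, R. Pacelli, A. Vezzani, R. Burioni, and P. Rotondo, arXiv:2605.29684.
\bibitem{TwoFluid} P. Baglioni, A. Corti, M. Gherardi, A. Ingrosso, C. Keup, R. Pacelli, and P. Rotondo, arXiv:2612.35680.
\bibitem{ZV} J. A. Zavatone-Veth, A. Canatar, B. S. Ruben, and C. Pehlevan, in \emph{Advances in Neural Information Processing Systems 34} (2021).
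\bibitem{Seroussi} I. Seroussi, G. Naveh, and Z. Ringel, Nat. Commun. \textbf{14}, 908 (2023).
\bibitem{Fischer} K. Fischer, J. Lindner, D. Dahmen, Z. Ringel, M. Kr\"amer, and M. Helias, arXiv:2405.10761.
\bibitem{vanMeegen} A. van Meegen and H. Sompolinsky, Nat. Commun. \textbf{16}, 3354 (2025).
\bibitem{Andreis} L. Andreis, F. Bassetti, and C. Hirsch, Electron. J. Probab. \textbf{31} (2026), arXiv:2505.08062.
\bibitem{Papagiannouli} K. Papagiannouli, D. Trevisan, and G. P. Zitto, arXiv:2602.22925.
\bibitem{Camilli} F. Camilli, D. Tieplova, E. Bergamin, and J. Barbier, arXiv:2505.03577.
\bibitem{Rifai} S. Rifai, P. Vincent, X. Muller, X. Glorot, and Y. Bengio, in \emph{Proceedings of the 28th International Conference on Machine Learning} (2011).
\bibitem{JKP} S. G. G. Johnston, Z. Kabluchko, and J. Prochno, Projections of the uniform distribution on the cube: a large deviation perspective, Studia Math. \textbf{264} (2022).
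\bibitem{CDP} W.-K. Chen, N. Dafnis, and G. Paouris, Adv. Math. \textbf{280}, 643 (2015), arXiv:1306.2410.
\bibitem{KS} M. Kearns and L. Saul, in \emph{Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence} (1998); D. Berend and A. Kontorovich, Electron. Commun. Probab. \textbf{18}, no. 3 (2013).
\end{thebibliography}

\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Supplemental Material}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Derivation of the single-unit law}

We prove Theorem~\ref{th:law}. We describe a network by a reduced state, show that posterior samples nearly minimize an action over states, and extract the law of the units from the first-order condition. The division into bulk and condensed units follows the physical picture of Ref.~\cite{TwoFluid}. A similar division appears in the large deviations of weighted sums \cite{JKP}.

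\emph{Notation.} Let $\theta=(v_i,w_i)_{i\le N}$, and write $h_i^\mu=w_i\cdot\xi_{c(\mu)}+\gamma z_i^\mu$. Under the prior, the vectors $\bm z^\mu\in\R^N$ are independent of $\theta$ and jointly Gaussian with covariance $\Sigma\otimes\mathds 1$. Put $\eta_c(w,z)=\sigma(w\cdot\xi_c+\gamma z)-m_c(w)$. Gaussian concentration gives
\begin{equation}\label{s:subg}
\E_z e^{t\eta_c(w,z)}\le e^{St^2/2}\qquad\text{for all } t,\ w .
\end{equation}
For both losses, $\psi_y(f)=e^{-\beta\ell(f,y)}$ takes values in $(0,1]$ and has bounded derivatives of every order. A vector $\kappa$ is admissible exactly when $\Lambda(\kappa)<\infty$. The function $I$ is convex and nonnegative, vanishes at $\bar s=\int s\,d\nu_0$, and is infinite outside $[0,\infty)^n$. Sums and products over $(c,y)$ are restricted to $\pi_{cy}>0$.

Let $\mathcal M\subset\R^n$ be the span of the vectors $m(w)=(m_c(w))_c$. A \emph{state} $\omega=(M,q,\mathcal U)$ consists of $M\in\mathcal M$, $q\in[0,\infty)^n$, and a finite list $\mathcal U=(u_l,w_l)_{l\ge1}$ of condensed units. With independent standard normals $z_0,z_1,\dots$, set
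\begin{gather}
F_c^\omega=M_c+\sqrt{q_c}\,z_0+\sum_l u_l\,\eta_c(w_l,z_l),\qquad L_{cy}=\E\psi_y(F_c^\omega),\qquad
\mathcal E(\omega)=-\alpha\sum_{c,y}\pi_{cy}\ln L_{cy},\\
\mathcal A(\omega)=I(q)+\tfrac12|u|^2+\mathcal E(\omega),\qquad \Phi=\inf_\omega\mathcal A(\omega)\in[0,\infty).
\end{gather}
By the heat equation,
\begin{equation}\label{s:kappa}
\kappa_c(\omega):=2\,\frac{\partial\mathcal E}{\partial q_c}=-\alpha\sum_y\pi_{cy}\frac{\E\psi_y''(F_c^\omega)}{L_{cy}} .
\end{equation}
The first two $q$-derivatives of $L_{cy}$ are uniformly bounded, and $L_{cy}$ is bounded below on each set $\{\mathcal E\le R\}$. Hence the first two $q$-derivatives of $\mathcal E$ are bounded on that set, and remain so when $q$ is moved by a small amount depending only on $R$.

Every $\theta$ determines a state $\omega(\theta)$. With $B=\{i:v_i^2>\sqrt N\}$, it is
\begin{equation}
M=\frac1{\sqrt N}\sum_{i=1}^Nv_i\,m(w_i),\qquad q=\frac1N\sum_{i\notin B}v_i^2\,s(w_i),\qquad \mathcal U=(v_i/\sqrt N,w_i)_{i\in B}.
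\end{equation}

\emph{Step 1: integrating out the noise.} We use the following case of Theorem 1 of Ref.~\cite{CDP}. Let $\bm z^1,\dots,\bm z^P$ be jointly Gaussian vectors, each standard, whose joint covariance lies between $(1-\delta)\mathds 1$ and $(1+\delta)\mathds 1$, with $\delta<1$. Then, for nonnegative measurable $g_\mu$,
\begin{equation}
\prod_\mu\|g_\mu(\bm z^\mu)\|_{1-\delta}\le\E\prod_\mu g_\mu(\bm z^\mu)\le\prod_\mu\|g_\mu(\bm z^\mu)\|_{1+\delta},
\qquad \|X\|_r=(\E X^r)^{1/r}.
\end{equation}
We apply it given $\theta$, with $\delta=\|\Sigma-\mathds 1\|_{\rm op}\to0$. Let $g_{cy}\ge0$ be bounded functions with bounded third derivatives. Both norms of $g_{cy}(f^\mu)$ equal its conditional mean up to a uniform $o(1)$. Next, replace the noise term of each unit $i\notin B$ by a Gaussian of the same variance. By Lindeberg's argument and Eq.~\eqref{s:subg}, this changes the mean by at most $C\sum_{i\notin B}|v_i|^3N^{-3/2}\le CN^{-1/4}|v|^2/N$. Therefore, for each $R$, uniformly on $|v|^2\le RN$,
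\begin{equation}\label{s:prod}
\E\Big[\prod_\mu g_{c(\mu)y^\mu}(f^\mu)\,\Big|\,\theta\Big]^{1/N}
=\prod_{c,y}\big[\E g_{cy}(F_c^{\omega(\theta)})\big]^{\alpha\pi_{cy}}+o(1).
\end{equation}
In particular, the posterior density of $\theta$ is $\mathcal W(\theta)/\mathcal Z$, with $\mathcal W^{1/N}=e^{-\mathcal E(\omega(\theta))}+o(1)$.

\emph{Step 2: lower bound on the partition function.} We claim that
\begin{equation}\label{s:lower}
\mathcal Z\ge e^{-N\Phi-o(N)} .
\end{equation}
Consider laws $\rho$ of $(v,w)$ that are even in $v$, have compact support, and have bounded density with respect to the prior. Let $\mathrm{KL}(\rho)$ be the relative entropy to the prior, and let $I_0(q)$ be its infimum under the constraint $\int v^2s\,d\rho=q$. The function $I_0$ is convex, and $\sup_q[-k\cdot q/2-I_0(q)]=\Lambda(k)$. Here ``$\le$'' is the Gibbs variational inequality, and ``$\ge$'' follows by restricting the tilt $e^{-v^2k\cdot s/2}$ to large balls. By the Fenchel--Moreau theorem, $I$ is the lower semicontinuous envelope of $I_0$. Since $\mathcal E$ is continuous in $q$, it suffices to prove Eq.~\eqref{s:lower} with $\Phi$ replaced by $\mathrm{KL}(\rho)+|u|^2/2+\mathcal E(M,q,\mathcal U)$, where $q=\int v^2s\,d\rho$ and all $u_l\neq0$.

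For each entry of $\mathcal U$, require one unit to have its readout within $1$ of $u_l\sqrt N$ and its weight within $1/N$ of $w_l$. This has prior probability $e^{-N|u|^2/2-o(N)}$. Draw the other units from $\rho$; for large $N$ none of them is in $B$. Their contribution to $M$ converges to a centered Gaussian vector. Its support is all of $\mathcal M$, because the $m_c$ are real analytic, so a linear combination that vanishes on a set of positive measure vanishes identically. Fix $\varepsilon>0$. With probability bounded away from zero, the first component of $\omega(\theta)$ is then within $\varepsilon$ of $M$. With probability tending to one, the second is within $\varepsilon$ of $q$, and the log-likelihood ratio to the prior is at most $N[\mathrm{KL}(\rho)+\varepsilon]$. Changing measure, using Step 1 and letting $\varepsilon\to0$ proves the claim.

It follows that the posterior density of all the weights is at most $e^{(\Phi+1)N}$ for large $N$. Together with Step 1, this shows that for a large constant $R$ the event
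\begin{equation}
G=\Big\{|v|^2+\sum_i|w_i|^2\le RN,\quad \mathcal E(\omega(\theta))\le R\Big\}
\end{equation}
has posterior probability tending to one. On $G$ we have $\mathcal W=e^{-N\mathcal E+o(N)}$.

\emph{Step 3: the two observables.} The summand in Eq.~\eqref{eq:kappahat} is $-\psi_y''/\psi_y$. For both losses and small $|t|$, the function $g_y=\psi_y\exp(-t\psi_y''/\psi_y)$ is bounded with bounded derivatives, and $|g_y-\psi_y+t\psi_y''|\le Ct^2$. Use $g_y$ on cluster $c$ and $\psi_y$ elsewhere in Eq.~\eqref{s:prod}. Uniformly on $G$,
\begin{equation}
N^{-1}\ln\big\langle e^{tN\hat\kappa_c}\,\big|\,\theta\big\rangle\le t\,\kappa_c(\omega(\theta))+Ct^2+o(1).
\end{equation}
Chernoff's bound, with both signs of $t$, gives $\hat\kappa-\kappa(\omega(\theta))\to0$ in posterior probability.

Let $\bm\Delta\in\R^N$ be the difference of the two centroids, so that $D=|\bm\Delta|$. Its prior mean given $\theta$ has entries $\bar\Delta_i=(\bar m_+-\bar m_-)(w_i)$. Each $\Delta_i$ is a $CP^{-1/2}$-Lipschitz function of $(z_i^\mu)_\mu$, and $\|\Sigma\|_{\rm op}\le2$. The Poincar\'e inequality gives $\E|\bm\Delta-\bar{\bm\Delta}|^2\le C$. Gaussian concentration then gives $|\bm\Delta-\bar{\bm\Delta}|\le C+t$ outside an event of prior probability $e^{-Pt^2/C}$. By the bound on the posterior density, $|\bm\Delta-\bar{\bm\Delta}|$ is bounded in posterior probability, so
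\begin{equation}
\frac{D^2}{N}-\frac1N\sum_i(\bar m_+-\bar m_-)^2(w_i)\to0 .
\end{equation}
Moreover $D^2\le C(N+\sum_i|w_i|^2+|\bm\Delta-\bar{\bm\Delta}|^2)$. For large $t$, the event $D^2>tN$ thus has probability at most $e^{-tN/C}$ under the prior, and hence, with a larger $C$, under the posterior. This proves uniform integrability.

\emph{Step 4: an upper bound with a source.} Let $\hat a_\varphi=N^{-1}\sum_i\varphi(w_i)$ and $\Lambda(k,\varphi)=\ln\E e^{\varphi(w)-v^2k\cdot s(w)/2}$. Fix $k$ and $\varphi$ such that $\Lambda(k,\varphi)$ and $\Lambda(0,\varphi)$ are finite. Evaluate at $\omega(\theta)$ the quantity
\begin{equation}
X=\hat a_\varphi-\tfrac12k\cdot q-\Lambda(k,\varphi)+\tfrac12|u|^2 .
\end{equation}
On $G$ we have $|B|\le R\sqrt N$, so $B$ takes $e^{o(N)}$ values. Given $B$, the function $e^{NX}$ factorizes over units. A unit outside $B$ contributes at most $1$ to its prior mean. For a unit in $B$, the factor $e^{v_i^2/2}$ cancels the Gaussian weight and $|v_i|\le\sqrt{RN}$, so it contributes at most $C\sqrt N$. Thus $\E[\mathds 1_Ge^{NX}]\le e^{o(N)}$. On $G\cap\{X+\mathcal E>\Phi+\varepsilon\}$ we have $\mathcal W\le e^{N(X-\Phi-\varepsilon)+o(N)}$. By Eq.~\eqref{s:lower}, the posterior probability of this event tends to zero for every $\varepsilon>0$.

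\emph{Step 5: the limit.} Given $\varphi$ as in the theorem, consider the following countable family of functions: $\varphi$ itself and, for integers $A\ge1$, its truncation $\varphi_A$ at the levels $\pm C(1+A)$, the function $\min(|w|^2,A)$, and $\chi_A=(|w|^2-A)_+/4$. The averages $\hat a$ of these functions are bounded on $G$, and so are $q$, $\kappa(\omega)$ and $\mathcal B=|u|^2/2+\mathcal E$. This gives tightness. From any subsequence, extract a further one along which all these variables converge jointly in law. Fix a point $(q,\kappa,\mathcal B,(a_\phi)_\phi)$ in the support of the limit.

Step 4 shows that a certain closed half-space has full limiting measure, so it contains the support. Hence, simultaneously for all $k$, all real $t$ and all $\phi$ in the family with $\Lambda(0,t\phi)<\infty$,
\begin{equation}\label{s:ineq}
t\,a_\phi-\tfrac12k\cdot q-\Lambda(k,t\phi)+\mathcal B\le\Phi .
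\end{equation}
Taking $t=0$ gives $I(q)+\mathcal B\le\Phi$. Since the point is in the support, there are states $\omega_j$ with $\mathcal E\le R$ whose values of $(q,\kappa,\mathcal B)$ converge to it. We may replace their second component by $q$ itself, at a vanishing cost in $\mathcal E$ and $\kappa$. Then $\mathcal A(\omega_j)\to I(q)+\mathcal B$, which must equal $\Phi$.

Call $(q,\kappa)$ an \emph{equilibrium} if there are states $\omega_j=(M_j,q,\mathcal U_j)$ with $\mathcal A(\omega_j)\to\Phi$ and $\kappa(\omega_j)\to\kappa$. We have just shown that every limit of $\hat\kappa$ almost surely belongs to an equilibrium. For any equilibrium, any $q'$ with $I(q')<\infty$, and small $t>0$, convexity of $I$ and Eq.~\eqref{s:kappa} give
\begin{equation}
\Phi\le\mathcal A\big(M_j,q+t(q'-q),\mathcal U_j\big)\le\mathcal A(\omega_j)+t\Big[I(q')-I(q)+\tfrac12\kappa(\omega_j)\cdot(q'-q)\Big]+Ct^2 .
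\end{equation}
Let $j\to\infty$ and then $t\to0$. We find that $q$ minimizes $I(q')+\kappa\cdot q'/2$. Since $\Lambda$ is convex and lower semicontinuous, Legendre duality yields
\begin{equation}\label{s:dual}
\Lambda(\kappa)=-\tfrac12\kappa\cdot q-I(q)<\infty .
\end{equation}
Thus $\kappa$ is admissible, and Eq.~\eqref{s:ineq} with $k=\kappa$ reads $t\,a_\phi\le\ln\int e^{t\phi}d\nu_\kappa$. For bounded $\phi$, letting $t\to0^\pm$ gives $a_\phi=\int\phi\,d\nu_\kappa$. In particular $\int|w|^2d\nu_\kappa\le R$.

It remains to remove the truncation. For $0<r<1$ we have $1+r\kappa\cdot s\ge1-r$. By dominated convergence and convexity, $\Lambda(r\kappa,\chi_A)\to\Lambda(r\kappa)\le r\Lambda(\kappa)$ as $A\to\infty$. Equation~\eqref{s:ineq} with $k=r\kappa$ and $t=1$, combined with Eq.~\eqref{s:dual}, gives $\limsup_Aa_{\chi_A}\le(1-r)I(q)$. Hence $a_{\chi_A}\to0$. Since $|\varphi-\varphi_A|\le4C\chi_A$, we conclude that $a_\varphi=\lim_A\int\varphi_A\,d\nu_\kappa=\int\varphi\,d\nu_\kappa$. Together with Step 3, this proves Theorem~\ref{th:law}.

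\section{Derivation of the action for the square loss}

We prove Theorem~\ref{th:variance} by showing that condensed units do not pay above $T_0$. For a state $\omega$, put $\tau_c=T+q_c$ and $X_c=M_c+\sum_lu_l\eta_c(w_l,z_l)$. Integrating over $z_0$ gives
\begin{equation}
L_{cy}=\sqrt{T/\tau_c}\;\E\,e^{-(y-X_c)^2/2\tau_c}.
\end{equation}
Without condensed units, this yields
\begin{equation}\label{s:gauss}
\mathcal A(M,q,\emptyset)=J(q)+\frac\alpha2\sum_c\pi_c\frac{(M_c-b_c)^2}{\tau_c}.
\end{equation}
The choice $M_c=b_c$ is allowed by assumption, so $\Phi\le\inf J$. We give two lower bounds on the action of a general state.

The Kearns--Saul inequality \cite{KS} states that a variable $Y=\pm1$ with mean $b$ satisfies $\E e^{t(Y-b)}\le e^{\vartheta(b)t^2/2}$ for all real $t$. Let $Y$ be the label of a random example of cluster $c$, and let $L^0_{cy}$ be the value of $L_{cy}$ for $X_c=b_c$. By Jensen's inequality,
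\begin{equation}
\E_Y\ln\frac{L_{cY}}{L^0_{cY}}\le\ln\E\exp\Big[\frac{(Y-b_c)(X_c-b_c)}{\tau_c}-\frac{(X_c-b_c)^2}{2\tau_c}\Big]
\le\ln\E\exp\Big[\frac{\vartheta(b_c)-\tau_c}{2\tau_c^2}(X_c-b_c)^2\Big].
\end{equation}
Therefore
\begin{equation}\label{s:b1}
\mathcal A(\omega)\ge J(q)+\tfrac12|u|^2\qquad\text{if }\tau_c\ge\vartheta(b_c)\text{ for all }c .
\end{equation}

For the second bound, use $e^{-x^2/2\tau}\le e^{-tx+t^2\tau/2}$, apply Eq.~\eqref{s:subg}, and optimize over $t$. The result is $L_{cy}\le\sqrt{T/\tau_c}\,\exp[-(y-M_c)^2/2(\tau_c+S|u|^2)]$. Since $\E_Y(Y-M_c)^2\ge V_c$ and $1/(\tau+x)\ge1/\tau-x/\tau^2$,
\begin{equation}\label{s:b2}
\mathcal A(\omega)\ge J(q)+\frac{|u|^2}2\Big(1-\alpha S\sum_c\frac{\pi_cV_c}{\tau_c^2}\Big).
\end{equation}

Let $(q,\kappa)$ be an equilibrium, with states $\omega_j$. For $T>T_0$, one of the two bounds holds with a positive coefficient of $|u|^2$. Since $\Phi\le\inf J$, the vector $q$ minimizes $J$, and $|u|\to0$ along the sequence. Deleting the condensed units then changes $\mathcal A$ and $\kappa$ by $o(1)$, and Eq.~\eqref{s:gauss} forces $M_j\to(b_c)_c$. Finally, Eq.~\eqref{s:kappa} gives $\kappa_c=\alpha\pi_c(\tau_c-V_c)/\tau_c^2$.

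\section{Derivation of the inversion laws}

\emph{Reduction to one variable.} In the two-cluster model, $\mathcal M=\{(M,-M)\}$, and $I$ is infinite unless $q_+=q_-$. We therefore treat $M$, $q$ and $\kappa=\kappa_++\kappa_-$ as scalars. The variable $F_-^\omega$ has the law of $-F$, where $F=F_+^\omega$, so that
\begin{equation}
\mathcal E=-\alpha\big[(1-p)\ln\E\psi_+(F)+p\ln\E\psi_-(F)\big].
\end{equation}
With $H(p)=-p\ln p-(1-p)\ln(1-p)$, Jensen's inequality gives, for every state,
\begin{equation}\label{s:entropy}
\mathcal E\ge\alpha\big[H(p)-\ln\sup(\psi_++\psi_-)\big].
\end{equation}

A sigmoid is nondecreasing, so $m^2$ is even and strictly increasing in $|w|$. We claim that $s$ is even and strictly decreasing in $|w|$. Take independent standard normals $z,z'$, and put $Z_1=\gamma(z+z')/2$ and $Z_2=\gamma|z-z'|/2$, which are independent. Then
\begin{equation}
s(w)=\tfrac12\E\,\Gamma_{Z_2}(w\xi+Z_1),\qquad \Gamma_t(x)=[\sigma(x+t)-\sigma(x-t)]^2 .
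\end{equation}
The derivative $\sigma'\ge0$ is even and nonincreasing in $|x|$. Hence $\Gamma_t$ is also even and nonincreasing in $|x|$, and it is nonconstant for $t>0$. Let $g$ be the density of $Z_1$. At a point $x_0>0$, the convolution $\Gamma_t*g$ has derivative $\int_0^\infty\Gamma_t'(x)[g(x-x_0)-g(x+x_0)]\,dx<0$. This proves the claim.

Since $s(0)-s(w)=O(w^2)$, the admissible set is the open half-line $\kappa>-1/s(0)$, and $\Lambda$ diverges at its end. With $\tilde s=s/(1+\kappa s)$, differentiation of Eq.~\eqref{eq:nu} gives
\begin{equation}\label{s:deriv}
\frac{d}{d\kappa}\int\varphi\,d\nu_\kappa=-\frac12\mathrm{Cov}_{\nu_\kappa}(\varphi,\tilde s),\qquad
\mathcal Q=-2\Lambda',\qquad
\mathcal Q'=-\frac12\Big[3\int\tilde s^2d\nu_\kappa-\mathcal Q^2\Big]<0 .
\end{equation}
By Chebyshev's association inequality, $\mathcal D$ and $\int w^2d\nu_\kappa$ increase strictly with $\kappa$, and $\int s\,d\nu_\kappa$ decreases strictly. Equation~\eqref{eq:state} follows from Theorem~\ref{th:law} and the continuity of $\mathcal D$. For $\kappa>0$ we have $\tilde s<r:=\min(S,1/\kappa)$, so
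\begin{equation}\label{s:Qbound}
\mathcal Q<r,\qquad|\mathcal Q'|\le\tfrac12(3r\mathcal Q-\mathcal Q^2)<r^2 .
\end{equation}
Thus $\mathcal Q$ decreases from $\infty$ to $0$. The function $I$ is smooth and strictly convex on $(0,\infty)$, and $-2I'$ is the inverse of $\mathcal Q$. Also $I(0)=\infty$, because $s>0$. By Eq.~\eqref{s:dual}, every equilibrium satisfies $q=\mathcal Q(\kappa)$.

\emph{Proof of Theorem~\ref{th:inversion}.} We first extend Theorem~\ref{th:variance} to all $T>0$ at small load. Write $s$ as half the mean squared difference of two independent responses, and keep only preactivations in $[-1,1]$. This gives $s(w)\ge C^{-1}e^{-Cw^2}$, so $\int s^{-t}d\nu_0<\infty$ for some $t\in(0,1/2]$. As $(1+ks)^{-1/2}\le(ks)^{-t}$ for $k>0$, the choice $k=1/q$ in Eq.~\eqref{eq:I} yields $I(q)\ge t\ln(1/q)-C$. For $q\le\bar s/2$ we also have $I(q)\ge I(\bar s/2)>0$. Hence $I(q)\ge c_0\ln(\bar s/q)$ on that range, for some $c_0>0$. Since $L_{cy}\le\sqrt{T/\tau}$ and $V\le1$, every state with $q\le\bar s/2$ satisfies
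\begin{equation}
\mathcal A(\omega)-J(\bar s)\ge I(q)-\frac\alpha2\ln\frac{T+\bar s}{T+q}-\frac{\alpha}{2\bar s}\ge\Big(c_0-\frac\alpha2\Big)\ln\frac{\bar s}{q}-\frac\alpha{2\bar s}.
\end{equation}
For small $\alpha$ this is positive, uniformly in $T$, so every equilibrium has $q>\bar s/2$. If also $4\alpha S<\bar s^2$, the coefficient in Eq.~\eqref{s:b2} is positive, and the argument of Sec.~S2 applies at every $T$.

In all the cases of the theorem, an equilibrium value of $\tau=T+q$ therefore minimizes $I(\tau-T)+\frac\alpha2(\ln\tau+V/\tau)$. Stationarity gives Eq.~\eqref{eq:param}, that is,
\begin{equation}
T=\Theta(\tau):=\tau-\mathcal Q(\mathcal K(\tau)),\qquad\mathcal K(\tau)=\alpha(\tau-V)/\tau^2 .
\end{equation}
Let $\tau_1,\tau_2$ be minimizers at temperatures $T_1<T_2$. They differ, because $T=\Theta(\tau)$. Adding the two optimality inequalities gives
\begin{equation}
I(\tau_1-T_1)+I(\tau_2-T_2)\le I(\tau_2-T_1)+I(\tau_1-T_2),
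\end{equation}
which contradicts strict convexity if $\tau_2<\tau_1$. So $\tau_1<\tau_2$ for any choice of minimizers. Consequently the minimizer is unique outside a countable set of temperatures. Where it is unique, Theorem~\ref{th:law} gives $\hat\kappa\to\mathcal K(\tau)$ and $\langle D^2\rangle/N\to\mathcal D(\mathcal K(\tau))$.

If $p=0$, then $\mathcal K=\alpha/\tau$ is decreasing, which proves (a). If $p>0$, then $\mathcal K$ increases up to $\tau=2V$, where it equals $\alpha/4V$, and afterwards decreases and stays positive. The domain of $\Theta$ is thus an interval, and $\Theta'=1-\mathcal Q'\mathcal K'\ge1$ for $\tau\le2V$. For $\tau>2V$ we have $|\mathcal K'|=\alpha(\tau-2V)/\tau^3\le\alpha/27V^2$, and Eq.~\eqref{s:Qbound} gives
\begin{equation}
|\mathcal Q'\mathcal K'|<\min\Big\{\frac{\tau(\tau-2V)}{\alpha(\tau-V)^2},\ \frac{\alpha S^2}{27V^2}\Big\}\le\min\Big\{\frac1\alpha,\ \frac{\alpha S^2}{27V^2}\Big\}.
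\end{equation}
Under the hypothesis of (b), $\Theta'>0$ everywhere. So $\tau(T)$ is unique and continuous, and it crosses $2V$ at $T_*=\Theta(2V)$. At that temperature, $\hat\kappa\to\alpha/4V$ means that
\begin{equation}
\et\to T_*-\frac{T_*^2}{4V}=V-\frac{(2V-T_*)^2}{4V}.
\end{equation}
Since $2V-T_*=\mathcal Q(\alpha/4V)<4V/\alpha$, Eq.~\eqref{eq:estar} follows.

The condition $p<1/2$ was used only to make the prefactor of $\mathcal D$ nonzero. The conclusions about $\kappa$ also hold at $p=1/2$, where $V=1$ and $T_0\le1$. If $S<1$, the hypothesis of (b) holds at every load and $T_*>2-S>T_0$. This justifies the remark on random labels in the main text.

\emph{Proof of Theorem~\ref{th:second}.} Here $V\ge0.64$. For $\alpha\ge10$, Eq.~\eqref{s:Qbound} gives $T_*>2V(1-2/\alpha)>1>\vartheta(b)\ge T_0$. Now fix $\beta=20$. Let $\sigma_\infty=\sup\sigma$, and choose $t$ so that $t+z<0$ with probability $p$. Consider the state with one condensed unit, $u=1/\sigma_\infty$ and $w\xi=\gamma t$, and with $M=u\,m(w)$. Its output is
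\begin{equation}
F=\sqrt q\,z_0+\sigma(\gamma(t+z_1))/\sigma_\infty ,
\end{equation}
which tends to $\mathrm{sign}(t+z_1)$ as $\gamma\to\infty$ and $q\to0$. In this limit $\E\psi_+\ge1-p$ and $\E\psi_-\ge p$. Hence $\mathcal E\le\alpha[H(p)+0.05]$ for all large $\gamma$ and a small fixed $q>0$. The remaining cost $I(q)+u^2/2$ is finite and independent of $\alpha$. Thus $\Phi\le\alpha[H(p)+0.1]$ for large $\alpha$.

At inverse temperature $\beta/2$ one has $\psi_++\psi_-\le1+e^{-5}$. By Eq.~\eqref{s:entropy} and Step 1, with $R$ large, $\mathcal Z(\beta/2)\le e^{-P[H(p)-e^{-5}]+o(N)}$. Using Eq.~\eqref{s:lower},
\begin{equation}
\big\langle e^{\beta P\et/4}\big\rangle=\frac{\mathcal Z(\beta/2)}{\mathcal Z(\beta)}\le e^{P(0.1+e^{-5})+o(N)} .
\end{equation}
Since $0.1+e^{-5}<1/8$, Markov's inequality gives $\beta\et\le1/2$ with probability tending to one. Every limit of $\hat\kappa=(P/N)\beta(1-\beta\et)$ is then at least $10\alpha$, which exceeds $\alpha/4V$. Theorem~\ref{th:law} and the monotonicity of $\mathcal D$ complete the proof.

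\emph{Proof of Theorem~\ref{th:logistic}.} With $t=1/(1+e^{-f})$, we have $\psi_+=t^\beta$ and $\psi_-=(1-t)^\beta$. At $\beta=1$, Eq.~\eqref{s:entropy} gives $\mathcal E\ge\alpha H(p)$. Equality holds for the state $(M,\bar s,\emptyset)$ with $M$ chosen so that $\E\psi_+=1-p$. Hence $\Phi=\alpha H(p)$, and every equilibrium has $I(q)=0$. This means $q=\bar s$ and $\kappa=0$.

Let $\beta<1$, and let $(q,\kappa)$ be an equilibrium, so that $q>0$. Put $\Psi_\pm(x)=\E\psi_\pm(x+\sqrt q\,z_0)$. The function $(1-p)\ln\Psi_++p\ln\Psi_-$ tends to $-\infty$ at both ends of the real line, so it has a maximizer $M_*$. Define
\begin{equation}
g=(1-p)\frac{\psi_+}{\Psi_+(M_*)}+p\,\frac{\psi_-}{\Psi_-(M_*)},\qquad \mathcal G(x)=\E g(x+\sqrt q\,z_0).
\end{equation}
Then $\mathcal G(M_*)=1$ and $\mathcal G'(M_*)=0$. As a function of $t\in(0,1)$, $g$ is strictly concave with an interior maximum. So there is an $f_0$ with $(f-f_0)g'(f)<0$ for all $f\ne f_0$. It follows that
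\begin{equation}
e^{(x-f_0)^2/2q}\,\mathcal G'(x)=\int\frac{df}{\sqrt{2\pi q}}\;g'(f)\,e^{-(f-f_0)^2/2q}\,e^{(f-f_0)(x-f_0)/q}
\end{equation}
has a strictly negative derivative in $x$. Therefore $\mathcal G\le1$ everywhere, and $\mathcal G''(M_*)<0$.

Let $\omega_*=(M_*,q,\emptyset)$. Take any state $\omega$ with the same $q$, and put $X=M+\sum_lu_l\eta_+(w_l,z_l)$. The inequality $\ln x\le x-1$ gives $\mathcal E(\omega)-\mathcal E(\omega_*)\ge\alpha[1-\E\,\mathcal G(X)]\ge0$. Hence $\mathcal A(\omega_*)=\Phi$, and $(q,\kappa(\omega_*))$ is an equilibrium. Since $q=\mathcal Q(\kappa)$ determines $\kappa$, Eq.~\eqref{s:kappa} gives
\begin{equation}
\kappa=\kappa(\omega_*)=-\alpha\,\mathcal G''(M_*)>0 .
\end{equation}
Finally, $\ell''\le1/4$ implies $-\psi_y''\le\beta\psi_y/4$, so $\kappa\le\alpha/4T$. Theorem~\ref{th:law} and the monotonicity of $\mathcal D$ give the statement.

\section{Consistency check and comparison with kernel renormalization}

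For a linear activation, $s_c=\gamma^2$ is constant. Then $\nu_\kappa=\nu_0$, and Theorem~\ref{th:law} gives no extensive shift, in agreement with Ref.~\cite{Corti}. Writing $q_c=\gamma^2Q$, Eq.~\eqref{eq:J} becomes
\begin{equation}
2J=Q-1-\ln Q+\alpha\ln\Big(1+\frac{\gamma^2Q}{T}\Big)+\frac{\alpha\sum_c\pi_cV_c}{T+\gamma^2Q},
\end{equation}
which is the action of Refs.~\cite{Li,Pacelli} on these data, up to a constant.

For a general activation and balanced classes, let $K$ be the prior kernel and $\tilde K=T\mathds 1+\bar QK$. Equation (4) of Ref.~\cite{Corti} predicts that $\langle D^2\rangle$ differs from its prior value by
\begin{equation}
-\frac{4\bar Q}{P^2}\,y^{T}K\tilde K^{-1}Ky+\frac4{\bar Q}\Big(\frac{\bar Q}{P}\,y^{T}K\tilde K^{-1}y\Big)^2 .
\end{equation}
Since $0\le\bar QK\tilde K^{-1}\le\mathds 1$, the first term is at most $4\max_\mu K_{\mu\mu}$ in modulus, and the second is at most $4/\bar Q$. The saddle-point equation gives $1/\bar Q\le1+N^{-1}\mathrm{Tr}\,K\tilde K^{-1}\le1+(P/N)\beta\max_\mu K_{\mu\mu}$. The predicted shift is therefore bounded at fixed $T$. In the two-cluster model, under the conditions of Theorem~\ref{th:inversion}, the true shift is $N[\mathcal D(\kappa)-\mathcal D(0)]+o(N)$. By Eq.~\eqref{eq:param}, its leading coefficient can vanish only at $T=V-\bar s$.

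\end{document}
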